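# Multistage threshold estimation in dose-response settings: exact rates for a cusp of unknown order

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function stays at its baseline value up to a threshold and then rises with a cusp of order $k$. With $N$ responses at doses fixed in advance, the threshold can be estimated at rate $N^{-1/(2k+1)}$. We determine the best accuracy when the doses are chosen in $L\ge2$ stages and the real number $k$ is unknown. With $a=1/(2k+1)$, it is

$$\max\Big\{N^{-(1-a^L)/(2k)}(\log N)^{a^{L-1}},\ (\log\log N/N)^{1/(2k)}\Big\},$$

up to constants that depend on neither $N$ nor $L$. Both logarithmic factors come from not knowing $k$, and no procedure avoids them outside a small set of orders. For sequential sampling we also find the constant. One procedure locates the threshold of every convex curve, asymptotically, to within the distance at which the effect reaches $\sigma(8\log\log N/N)^{1/2}$, and 8 cannot be lowered. When the cusp is bounded from above as well as below, we construct two-sided confidence intervals of optimal length without knowing $k$. The upper bounds require of the errors only a bound $\sigma^2$ on their variance.

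Keywords: *Adaptive estimation, baseline value, minimum effective dose, multistage sampling, noisy binary search, step-down test.*

## 1 Introduction

Many controlled experiments produce responses of the form

$$Y=\mu(x)+\epsilon, \tag{1}$$

where the experimenter picks the dose $x\in[0,1]$, the error has mean zero, and

$$\mu(x)=\tau\ \text{ for } x\le d_0,\qquad \mu(x)>\tau\ \text{ for } x>d_0. \tag{2}$$

The target is the threshold $d_0\in(0,1)$, with $\tau$ and the shape of $\mu$ as nuisance parameters. In pharmacology $d_0$ is a minimum effective dose. In a simulated queuing system it is the load at which delays begin to grow.

Mallik et al. (2011) estimated $d_0$ by fitting a stump to p-values. Mallik et al. (2013b) then asked how a budget of $N=mn$ responses should be divided between $n$ doses and $m$ replicates. If $\mu(d_0+t)-\tau$ behaves like $t^k$, their best allocation is $m\asymp n^{2k}$, with an error of order $N^{-1/(2k+1)}$. Both this allocation and their two-sided confidence intervals (CIs) require $k$. For unreplicated data, see Mallik et al. (2013a), Vogt and Dette (2015) and Hušková et al. (2026).

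An experimenter who controls the doses can often run several stages, but seldom knows $k$. We solve the allocation problem in that setting, up to constants, for every number of stages $L\ge2$ (Theorem 1). Not knowing $k$ leaves the power of $N$ unchanged. It costs a factor $\log N$ in the budget of the second stage, and each later stage damps the effect of this loss. With many stages a different cost takes over, a factor $\log\log N$ in the whole budget. We find its exact constant (Theorem 2).

Multistage sampling has been studied for jumps by Lan et al. (2009), for level crossings by Tang et al. (2013), and for general M-estimators by Mallik et al. (2020). For sequential estimation of a point where a function changes sign at order $k$, the rate $N^{-1/(2k)}$ is known up to logarithms (Castro and Nowak, 2008), also when $k$ is unknown (Ramdas and Singh, 2013). Recently Yu et al. (2025) obtained $(\log^3N/N)^{1/(2k)}$ by bisection with sequential sign tests. These results need signal on both sides of the target. Under (2) there is none on the left, and a response near the baseline never shows that a dose is below $d_0$.

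Exponents that converge geometrically in the number of stages are familiar from batched bandits and optimization (Perchet et al., 2016; Duchi et al., 2018). Our known-order benchmark, Proposition 1, is of that kind. The closest adaptation result we know is that of Jiang and Ma (2025). For batched bandits with an unknown margin parameter they find a polynomial loss in regret, determined up to logarithms. Here the whole loss lies in the logarithms, so union bounds over doses, orders or stages are too crude.

Several ingredients have earlier sources. Step-down testing of doses is classical (Tamhane et al., 1996), as is the use of a grid of smoothness indices (Lepskii, 1990). Our search routine adapts that of Gretta and Price (2023), which builds on Burnashev and Zigangirov (1974) and Karp and Kleinberg (2007), to non-monotone means and errors with two moments. Cheshire et al. (2020) used searches on geometric grids and obtained an iterated logarithm, with unspecified constants, for concave thresholding bandits. Nested lower bound constructions appear in Duchi et al. (2018). The main new device is a weighting of the doses that lets about $\log N$ candidate orders share one error probability and, after stage 2, one budget.

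Section 2 sets up the problem. Section 3 gives the main results and the adaptive procedure, and Section 4 treats CIs. All proofs are in the Appendix.

## 2 Problem formulation

An *$(N,L)$-procedure* runs in stages $i=1,\dots,L$. At each stage it selects a finite list of doses, with repetitions allowed, and observes one response per entry. The list and its length may depend on earlier responses and on independent randomization. The procedure uses at most $N$ responses and reports an estimate $\hat d$. The $(m,n)$ designs above have $L=1$, and $L=N$ is *sequential* sampling.

Throughout, we write

$$\ell=\log N,\qquad a=\frac1{2k+1},\qquad r_i(k)=N^{-(a+\dots+a^i)}=N^{-(1-a^i)/(2k)}.$$

Then $r_0=1$ and $Nr_i^{2k+1}=r_{i-1}$. So $r_i$ is the resolution obtained by spreading $N$ responses over a window of length $r_{i-1}$.

### 2.1 Step-down scans

Our building block is described here for $\tau=0$ and error variance at most 1. Fix a window $W=[b',b]\subset[0,1]$, an order $k\ge1$, a resolution $h\in(0,1]$, a precision $A\ge1$, and a weight $\theta:\mathbb R\to(0,1]$ with

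$$\theta(y)\le\theta(x)\,(1+|x-y|/h)^{1/2}\quad\text{for all }x,y. \tag{3}$$

Put $\Delta(x)=h\theta(x)/8$. The *scan* uses those of the doses $x_0=b$, $x_{j+1}=x_j-\Delta(x_j)$ that lie in $W$. In a single stage it takes

$$m(x)=\lceil A\,\theta(x)^{-1}\Delta(x)^{-2k}\rceil$$

replicates at each such dose $x$, and *flags* $x$ if their mean exceeds $\Delta(x)^k/2$. It returns the smallest dose $v$ such that $v$ and all larger doses are flagged, with $v=\infty$ if $b$ is not flagged. Where the weight is small, the grid is finer and the tests are stricter.

### 2.2 Basic Assumptions

1. Given the past, the errors of a stage are independent, with laws that depend only on the dose. They have mean zero and variance at most a known $\sigma^2$.

2. The function $\mu$ satisfies (2). For $k\ge1$ and $c>0$, we write $\mu\in\mathcal F(k,c)$ if also $\mu(d_0+t)-\tau\ge ct^k$ for $0<t\le1-d_0$.

The lower bounds are proved in the *Gaussian model*, where the errors are $N(0,\sigma^2)$ and $\tau$ and $c$ are known.

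**Remark 1.** A continuous $\mu$ that satisfies (2) and has $\mu(d_0+t)-\tau\sim\xi t^k$, $\xi>0$, lies in $\mathcal F(k,c)$ for some $c$. This covers the cusps of Mallik et al. (2013b). We allow real $k$, as in Hill-type curves. If $k$ belongs to a known finite set, one can run the procedure of Proposition 1 for each candidate and report the smallest estimate, losing only a constant.

## 3 Main Results

### 3.1 Rate of convergence

We start with the benchmark in which the order is known.

**Proposition 1.** *Fix $k\ge1$, $c,\sigma>0$ and $\alpha\in(0,1)$. There are $C,\kappa,N_0>0$ such that the following hold for all $N\ge N_0$ and $L\ge1$.*

*(i) Some $(N,L)$-procedure has $P[d_0<\hat d\le d_0+Cr_L(k)]\ge1-\alpha$ for all $\mu\in\mathcal F(k,c)$.*

*(ii) In the Gaussian model, every $(N,L)$-procedure has $P[|\hat d-d_0|\le\kappa r_L(k)]\le\alpha$ for some convex $\mu$ with $d_0\le7/8$ and $ct^k\le\mu(d_0+t)-\tau\le2^kct^k$.*

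For an unknown order, define

$$\psi_L(k)=\max\Big\{r_L(k)\,(\log N)^{a^{L-1}},\ \Big(\frac{\log\log N}{N}\Big)^{1/(2k)}\Big\}.$$

Integrals over $k$ below are upper integrals.

**Theorem 1.** *Fix $\bar k>1$, $\sigma>0$ and $\alpha\in(0,1)$. For each $c>0$ there are $C,\kappa,N_0>0$ such that the following hold for all $N\ge N_0$ and all $L\ge2$.*

*(i) The $(N,L)$-procedure of Section 3.2, which uses none of $k$, $c$ and $\tau$, satisfies*

$$P\big[d_0<\hat d\le d_0+C\psi_L(k)\big]\ge1-\alpha\quad\text{for all }k\in[1,\bar k]\text{ and }\mu\in\mathcal F(k,c).$$

*(ii) In the Gaussian model, every $(N,L)$-procedure satisfies*

$$\int_1^{\bar k}\inf_{\mu\in\mathcal F(k,c)}P\big[|\hat d-d_0|\le\kappa\psi_L(k)\big]\,dk\le\alpha .$$

By Markov's inequality, the infimum in (ii) is at most $\sqrt\alpha$ outside a set of orders of measure $\sqrt\alpha$. So the rate cannot be improved on any interval of orders, even by giving up all the others. The proof of (ii) uses only convex functions that equal $\tau+c(x-d_0)_+^k$ near $d_0$. Table 1 shows the rates for a kink.

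| Stages | $k=1$, known | $k=1$, unknown |
|---|---|---|
| 2 | $N^{-4/9}$ | $N^{-4/9}(\log N)^{1/3}$ |
| 3 | $N^{-13/27}$ | $N^{-13/27}(\log N)^{1/9}$ |
| at least $\log\log N$ | $N^{-1/2}$ | $(\log\log N/N)^{1/2}$ |

Table 1: Optimal errors for a kink. The one-stage rate with known order is $N^{-1/3}$.

**Remark 2.** For fixed $L$, stage $i$ of the known-order design has about $N^{a^i}$ doses with $N^{1-a^i}$ replicates each. Its first stage is the allocation $m\asymp n^{2k}$. The two terms of $\psi_L(k)$ cross at $L\sim\log\log N/\log(2k+1)$, and further stages do not improve the rate. The constants in Theorem 1 have not been optimized and are large.

### 3.2 The adaptive procedure

We make three reductions, which also apply to Propositions 1(i) and 3.

- Pair each response with a fresh one at dose 0, subtract, and divide by $\sqrt2\sigma$. We may then take $\tau=0$ and $\sigma=1$.
- It suffices to use at most a constant multiple of $N$ responses. Dividing $N$ by a constant changes $r_L$ and $\psi_L$ by factors bounded uniformly in $L$.
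- We may take $L\le\lceil\log\ell\rceil$. At that value $a^L\ell\le1$, so $r_L\ell^{a^{L-1}}\le CN^{-1/(2k)}$.

For $N$ below a constant we report $\hat d=1$. A negative dose is administered as dose 0.

Let $A$ be a large constant, $\gamma=1/(4\bar k+8)$ and $q_i=\exp(2^{L-i})$. The candidate orders are

$$\mathcal K=\{1+j/\ell:\ j\in\mathbb Z,\ 0\le j\le\bar k\ell\}.$$

Put $h_1(k)=q_1r_1(k)$ and, for $i\ge2$,

$$h_i(k)=q_i\,r_i(k)\,\ell^{a^{i-1}},\qquad B_i(k)=\frac{h_{i-1}(k)}{\Gamma_i\,h_i(k)},$$

where $\Gamma_2=\ell$ and $\Gamma_i=1$ for $i\ge3$.

**Stage 1.** Take one response at each dose $j/n$, $1\le j\le n=\lceil AN\rceil$. For each $k$, cut $(0,1]$ into blocks of length $\Delta=1/\lceil4/h_1(k)\rceil$. The pilot estimate $p(k)$ is the right endpoint of the rightmost block whose mean response is at most $\Delta^k/2$, or 0 if there is none. Set $u_1=1$, and let the set of active orders be $\mathcal A_2=\mathcal K$.

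**Stage $i\ge2$.** Each active order has a window, and all of them share a function $\omega_i$. For $i=2$, let

$$W_2(k)=[p(k)-h_1(k),\,p(k)+h_1(k)]\cap[0,1],$$

with right endpoint $b(k)$, and

$$\omega_2(x)=\min_{k\in\mathcal K}\min\big\{h_1(k)+\ell\,\mathrm{dist}(x,W_2(k)),\ \ell\,|x-b(k)|\big\}.$$

For $i\ge3$, let

$$W_i(k)=\big[u_{i-1}-h_{i-1}(k)\,\theta_{i-1,k}(u_{i-1}),\ u_{i-1}\big]\cap[0,1],\qquad\omega_i(x)=|x-u_{i-1}|.$$

In both cases the weight is

$$\theta_{i,k}(x)=\min\Big\{1,\ \frac{\omega_i(x)}{h_{i-1}(k)}+\frac1{B_i(k)}\Big\}^{\gamma}. \tag{4}$$

For each $k\in\mathcal A_i$, scan $W_i(k)$ with order $k$, resolution $h_i(k)$, precision $Aq_i^{1/2}$ and weight $\theta_{i,k}$. Let $u_i$ be the minimum of $u_{i-1}$ and all the returned values. Set $\mathcal A_{i+1}=\{k\in\mathcal A_i:u_i\in W_i(k)\}$, less any orders pruned as follows.

**Pruning.** Let $\lambda=(\log\ell/N)^{1/2}$. For each $s\in\{2,4,8,\dots\}$ with $2s\le L-2$, put $i_s=L-2s$ and

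$$\mathcal P_s=\{k\in\mathcal A_{i_s+1}:\ (2k+1)^{-L}\ell\le e^s\}.$$

During stages $i_s+1,\dots,L-s$, also run the search of Lemma 3 in the Appendix, with level $\lambda$, $\eta=1/100$ and $\Lambda=As$. Its doses are $u_{i_s}$ and $u_{i_s}-\lambda^{1/k}$ for $k\in\mathcal P_s$. Write the returned dose as $u_{i_s}-D_s$. After stage $L-s$, deactivate every $k\in\mathcal P_s$ that violates

$$\lambda^{1/k}\le D_s\le h_{i_s}(k). \tag{5}$$

The estimate is $\hat d=u_L$.

**Remark 3.** The weight (4) makes each order work harder near the windows of smaller orders. This is cheap because those windows are geometrically shorter. In return, both the test levels and the relative lengths of the next windows are summable over the orders. Only at stage 2 is the budget split into about $\log N$ equal parts. Pruning is needed only for uniformity in $L$, since the sets $\mathcal P_s$ are eventually empty when $L$ is fixed.

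### 3.3 The sharp constant for sequential sampling

Let $\lambda_N=\sigma(8\log\log N/N)^{1/2}$. For any $\mu$ satisfying (2), define

$$t_N(\mu)=\inf\{h>0:\ \mu(d_0+t)-\tau\ge\lambda_N\,t/h\ \text{ whenever } h\le t\le1-d_0\}.$$

If $\mu$ is continuous and convex, $d_0+t_N(\mu)$ is the dose at which the effect reaches $\lambda_N$, provided it does. If $\mu\in\mathcal F(k,c)$, then $t_N(\mu)\le(\lambda_N/c)^{1/k}$.

**Theorem 2.** *Fix $\delta\in(0,1)$.*

*(i) There are sequential procedures, depending only on $N$, $\sigma$ and $\delta$, such that*

$$P\big[d_0<\hat d\le d_0+(1+\delta)\,t_N(\mu)+1/N\big]\to1,$$

*uniformly over all $\mu$ satisfying (2) and all error laws in Assumption 1.*

*(ii) In the Gaussian model, for any $\bar k>1$ and $c>0$, uniformly over all sequential procedures,*

$$\int_1^{\bar k}\inf_{\mu\in\mathcal F(k,c)}P\big[|\hat d-d_0|\le(1-\delta)(\lambda_N/c)^{1/k}\big]\,dk\to0 .$$

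*The infimum may be restricted to convex $\mu$.*

The optimal error for a cusp of unknown order is therefore

$$(1+o(1))\Big(\frac{8\sigma^2\log\log N}{c^2N}\Big)^{1/(2k)}.$$

Part (i) needs no bound on $k$. It also covers the infinitely flat curves set aside in Remark 3 of Mallik et al. (2013b). For instance, $t_N\sim2/\log N$ when $\mu(d_0+t)-\tau=e^{-1/t}$.

For bounded orders, few stages suffice to reach the constant.

**Corollary 1.** *Fix $\bar k,\sigma,\alpha,\delta$. There are procedures with $O(\log\log N)$ stages such that, for each $c>0$ and all large $N$,*

$$P\big[d_0<\hat d\le d_0+(1+\delta)(\lambda_N/c)^{1/k}\big]\ge1-\alpha\quad\text{for all }k\in[1,\bar k]\text{ and }\mu\in\mathcal F(k,c).$$

## 4 Construction of CIs

### 4.1 Adaptive upper confidence bounds

The optimal estimator is itself a confidence bound, and its coverage needs no cusp condition.

**Proposition 2.** *The procedure of Theorem 1 has $P[d_0<\hat d]\ge1-\alpha$ for every $N$, every $L\ge2$ and every $\mu$ satisfying (2).*

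### 4.2 Two-sided intervals

The classes $\mathcal F(k,c)$ allow a shallow rise to be followed by a steep one. Such curves cause both logarithms in Theorem 1, and they are excluded if the cusp is also bounded from above. Fix $0<c\le\bar c$ and $\zeta>0$. Let $\mathcal E(k)$ consist of the $\mu\in\mathcal F(k,c)$ with $d_0\le1-\zeta$ and $\mu(d_0+t)-\tau\le\bar ct^k$ for $0<t\le1-d_0$.

**Proposition 3.** *Fix also $\bar k,\sigma,\alpha$. There are $C,N_0$ such that, for all $N\ge N_0$ and $L\ge2$, an $(N,L)$-procedure that does not use $k$ returns an interval $I$ with*

$$P\big[d_0\in I,\ |I|\le Cr_L(k)\big]\ge1-\alpha\quad\text{for all }k\in[1,\bar k]\text{ and }\mu\in\mathcal E(k).$$

If $\bar c\ge2^{\bar k}c$ and $\zeta\le1/8$, Proposition 1(ii) shows that this length is optimal even for known $k$.

## A Appendix

Below, $C$ denotes constants that do not depend on $N$, $L$, $k$, $\mu$ or the stage, and $N$ is large. We first state three lemmas, which are proved in Section A.5. In the first two, $\tau=0$, $\sigma=1$, $k\in[1,\bar k+1]$, and $C$ depends only on $\bar k$. They use the condition

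$$\mu(d_0+t)\ge t\,\min(t,h)^{k-1}\quad\text{for }0<t\le1-d_0. \tag{6}$$

**Lemma 1.** *The scan of Section 2.1 has the following properties.*

*(i) It uses at most $CAh^{-2k-1}\int_{b'-h}^b\theta^{-2k-2}$ responses.*

*(ii) For every $\mu$ satisfying (2), $P[v\le d_0]\le CA^{-1}\theta(\min(d_0,b))\,1(b'\le d_0)$.*

*(iii) If (6) holds and $d_0\in W$, then $\min(v,b)\le d_0+h\theta(d_0)/2$ with probability at least $1-C/A$.*

**Lemma 2.** *If (6) holds with $h=h_1(k)$, then $|p(k)-d_0|\le h_1(k)/2$ with probability at least $1-C/A$.*

**Lemma 3.** *Let $\eta\in(0,1/100]$, $\lambda>0$ and $\Lambda\ge1$. Suppose responses at doses $z_1<\dots<z_M$ have arbitrary means $\nu_1,\dots,\nu_M$ and variance at most $\sigma^2$. There is a search with at most $C_\eta\Lambda$ stages and*

$$(1+27\eta)\,8\sigma^2\lambda^{-2}\Lambda+C_\eta\Lambda$$

*responses that returns a dose $z_{\hat\jmath}$. If $\Lambda\ge\log M$, then with probability at least $1-C_\eta\Lambda^{-1/2}$:*

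*(a) $\hat\jmath=M$ or $\nu_{\hat\jmath}>\eta\lambda$;*

*(b) $\hat\jmath\le j$ whenever $\min(\nu_j,\dots,\nu_M)\ge(1-\eta)\lambda$.*

*If $s\ge2$ and $\Lambda\le As$, the search can instead be run in $s$ stages with at most $C_{\eta,A}(\sigma^2\lambda^{-2}+1)\Lambda$ responses.*

### A.1 Proof of Theorem 1(i) and Proposition 2

Until the last step, constants depend only on $\bar k$ unless a subscript says otherwise. We have $q_{i-1}=q_i^2$, $Nr_i^{2k+1}=r_{i-1}$ and $r_{i-1}/r_i=N^{a^i}$. Also $q_1\le\exp(\ell^{\log2})=N^{o(1)}$. Hence there is $c_0>0$ such that, for $k\in[1,\bar k+1]$,

$$\frac{h_{i-1}}{h_i^{2k+1}}\le\frac N{q_i\Gamma_i}\ \ (i\ge2),\qquad B_2\ge N^{c_0},\qquad\log B_i\ge2^{L-i}+a^L\ell\ \ (i\ge3), \tag{7}$$

$$h_L<\dots<h_1\le N^{-c_0},\qquad\lambda^{1/k}\le N^{-c_0},\qquad c_0\ell\le\partial_k\log h_i\le\ell. \tag{8}$$

The last bound follows from $\partial_k\log h_i=2\ell\sum_{j\le i}ja^{j+1}-2(i-1)a^i\log\ell$. It shows that $h_i(k)$ increases at least geometrically along $\mathcal K$.

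**Lemma 4.** *Whatever the data, $\sum_{k\in\mathcal A_i}B_i(k)^{-\gamma/2}\le C$ for $2\le i\le L$, and $\log(|\mathcal P_s|+1)\le Cs$.*

We prove the theorem with the help of this lemma and return to it afterwards.

The function $\omega_i$ is $\Gamma_i$-Lipschitz, vanishes at the right endpoint of each window, and is at most $h_{i-1}(k)$ on $W_i(k)$. Moreover,

$$|\{x:\omega_i(x)\le t\}|\le Ct. \tag{9}$$

For $i=2$, this measure is at most $\sum_{k:h_1(k)\le t}2h_1(k)+4|\mathcal K|t/\ell\le Ct$.

Since $\Gamma_i/h_{i-1}=1/(B_ih_i)$, the Lipschitz property gives (3) for $\theta_{i,k}$ with $h=h_i(k)$. For every $x$, summing a geometric series and using Lemma 4 gives

$$\sum_{k\in\mathcal A_i:\,x\in W_i(k)}\theta_{i,k}(x)^{1/2}\le\sum_{k:\,h_{i-1}(k)\ge\omega_i(x)}\Big(\frac{\omega_i(x)}{h_{i-1}(k)}\Big)^{\gamma/2}+\sum_{k\in\mathcal A_i}B_i(k)^{-\gamma/2}\le C. \tag{10}$$

*The budget.* Let $S$ be $W_i(k)$ extended to the left by $h_i$, so that $|S|\le3h_{i-1}$. As $(2k+2)\gamma\le1/2$, we have $\theta_{i,k}^{-2k-2}\le1+(h_{i-1}/\omega_i)^{1/2}$. By (9),

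$$\int_S\omega_i^{-1/2}\le\int_0^\infty\min(|S|,Cy^{-2})\,dy\le C|S|^{1/2}.$$

By Lemma 1(i) and (7), the scan for order $k$ therefore costs at most

$$CA\,q_i^{-1/2}\,\Gamma_i^{-1}\,N\,(|S|/h_{i-1})^{1/2}.$$

For $i=2$ there are at most $C\ell=C\Gamma_2$ orders. For $i\ge3$ we have $|S|/h_{i-1}\le\theta_{i-1,k}(u_{i-1})+1/B_i(k)$, and each $k\in\mathcal A_i$ has $u_{i-1}\in W_{i-1}(k)$. So (10) and Lemma 4 bound the sum over $k$.

In both cases the scans of stage $i$ cost at most $CAq_i^{-1/2}N$, and $\sum_iq_i^{-1/2}\le C$. The searches cost at most $C_A\lambda^{-2}\sum_ss\le C_ANL/\log\ell\le C_AN$. The total is surely at most $C_AN$.

*Coverage.* Condition on the past and apply Lemma 1(ii) at stage $i$. The windows that contain $d_0$ are handled by (10). For a window with right endpoint $b<d_0$ we have $\theta_{i,k}(b)=B_i(k)^{-\gamma}$, and Lemma 4 applies. Thus some scan returns a value at most $d_0$ with probability at most $CA^{-1}q_i^{-1/2}$. Summing over $i$ gives $P[u_L\le d_0]\le C/A$. This proves Proposition 2 for large $A$.

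*Accuracy.* Let $\mu\in\mathcal F(k,c)$ with $k\le\bar k$. Let $k^*$ be the smallest point of $\mathcal K$ with

$$k^*\ge k+\log_+(1/c)/(c_0\ell). \tag{11}$$

If $h\le N^{-c_0}$, then $h^{k^*-k}\le c$. Hence (6) holds with order $k^*$ for every such $h$.

Take $A$ large enough that $As\ge\log(|\mathcal P_s|+1)$, using Lemma 4. Outside an event of probability $CA^{-1/2}$, all of the following hold:

- $u_L>d_0$;
- the conclusion of Lemma 2 holds for $k^*$;
- every search satisfies (a) and (b);
- the conclusion of Lemma 1(iii) holds for each scan of order $k^*$ whose window contains $d_0$.

Choose $A$ so that this probability is at most $\alpha$, and work on the complement.

We have $d_0\in W_2(k^*)$. Suppose $k^*\in\mathcal A_i$ and $d_0\in W_i(k^*)$. The right endpoint of this window is $u_{i-1}$, unless $i=2$ and it is at least $d_0+h_1(k^*)/2$. In either case Lemma 1(iii) and (3) give

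$$0<u_i-d_0\le\tfrac12h_i(k^*)\,\theta_{i,k^*}(d_0)\le h_i(k^*)\,\theta_{i,k^*}(u_i). \tag{12}$$

So $u_i\in W_i(k^*)$ and $d_0\in W_{i+1}(k^*)$. By induction, (12) holds as long as $k^*$ is active, and only pruning can deactivate it.

If $k^*$ is never pruned, then $u_L-d_0\le h_L(k^*)$. Suppose instead that search $s$ prunes it. By (a), $u_{i_s}-D_s>d_0$, so $D_s<h_{i_s}(k^*)$ by (12). The violation of (5) is therefore $D_s<\lambda^{1/k^*}$. In other words, the search returned a dose to the right of $z=u_{i_s}-\lambda^{1/k^*}$.

By (6) with $h=\lambda^{1/k^*}$, we have $\mu\ge\lambda$ on $[d_0+\lambda^{1/k^*},1]$. Property (b) then forces $z<d_0+\lambda^{1/k^*}$, so

$$u_L-d_0\le u_{i_s}-d_0\le2\lambda^{1/k^*}.$$

Finally, $k^*-k\le C_c/\ell$. Hence $h_L(k^*)\le C_ch_L(k)$ by (8), and $\lambda^{1/k^*}\le C_c\lambda^{1/k}$. Both are at most a constant times $\psi_L(k)$. □

*Proof of Lemma 4.* Put $y(k)=(2k+1)^{-L}\ell$. We claim that for every $s\in\{2,4,8,\dots\}$ and every stage $i>L-s$,

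$$|\{k\in\mathcal A_i:\ y(k)\le e^s\}|\le e^{Cs}. \tag{13}$$

If $2s>L-2$ and the set is nonempty, then $\ell\le(2\bar k+3)^{2s+1}e^s$. So (13) follows from $|\mathcal K|\le C\ell$.

If $2s\le L-2$, each $k$ in the set belongs to $\mathcal P_s$ and satisfies (5). As $\lambda\ge N^{-1/2}$,

$$0\le\log D_s+\frac\ell{2k}\le4^s+\frac{a^{i_s}\ell}{2k}+a^{i_s-1}\log\ell\le4^s+2a^{-2s-1}y(k)\le e^{Cs}.$$

The numbers $\ell/(2k)$, $k\in\mathcal K$, are at least $1/(2(\bar k+1)^2)$ apart. This proves (13).

Applying (13) with $2s$ in place of $s$ and $i=i_s+1$ bounds $|\mathcal P_s|$.

For the sum, the case $i=2$ follows from $B_2\ge N^{c_0}$. For $i\ge3$, let $s(k)$ be the least $s\in\{2,4,\dots\}$ with $s>L-i$ and $e^s\ge y(k)$. By (13), at most $e^{Cs}$ active orders have $s(k)=s$. If $s(k)=s\ge4$, minimality gives $L-i\ge s/2$ or $y(k)>e^{s/2}$. Then $\log B_i(k)\ge2^{s/2}$ by (7). The sum is thus at most

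$$e^{2C}+\sum_{s\ge4}\exp(Cs-\gamma2^{s/2}/2)<\infty.\qquad\square$$

### A.2 Proof of Proposition 1 and Theorem 1(ii)

*Proposition 1(i).* Take any $\bar k>k$ and define $k^*$ by (11). Put $\tilde h_0=u_0=1$ and $\tilde h_i=q_ir_i(k^*)$. At stage $i$, scan $[u_{i-1}-\tilde h_{i-1},u_{i-1}]\cap[0,1]$ with order $k^*$, resolution $\tilde h_i$, precision $Aq_i^{1/2}$ and weight 1. Set $u_i=\min(u_{i-1},v)$.

By Lemma 1, stage $i$ costs at most $CAq_i^{-1/2}N$, and $0<u_i-d_0\le\tilde h_i$ for all $i$ with probability at least $1-C/A$. Also $\tilde h_L\le Cr_L(k)$.

*The construction for the lower bounds.* By rescaling, take $\tau=0$ and $c=1$. We treat the known-order and unknown-order cases together. In the first, put $\pi_i=1$. In the second, put $\pi_1=1$ and $\pi_i=\ell^{a^{i-1}}$ for $i\ge2$.

Suppose for now that $N^{a^L}\ge32$, which implies $3^L\le\ell$. For $\chi\in(0,1/16]$, define

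$$\rho_0=\tfrac14,\qquad\rho_i=\chi\,8^{i-L}r_i\pi_i,\qquad w_i=2^{L-i+3}\rho_i\qquad(1\le i\le L).$$

Then $\rho_i\le\rho_{i-1}/4$. Let $U_1,\dots,U_{L+1}$ be independent and uniform on $[1/2,1]$. Set $e_0=1$ and $e_i=e_{i-1}-\rho_{i-1}U_i$. Thus $e_1\in[3/4,7/8]$ and $0\le e_i-e_{L+1}\le2\rho_i$ for $i\le L$. With $\beta_i=2-2^{i-L-1}$, let

$$f_i(x)=\{\beta_i(x-e_i)_+\}^k,\qquad\mu_i=\max_{j\le i}f_j,\qquad\mu=\mu_{L+1}.$$

In the unknown-order case, replace $f_1$ by $4(x-e_1)_+$, which does not involve $k$.

The function $\mu$ is convex, has threshold $d_0=e_{L+1}$, lies in $\mathcal F(k,1)$, and equals $(x-d_0)_+^k$ near $d_0$. In the known-order case it is at most $2^k(x-d_0)_+^k$. We claim that

$$0\le\mu(x)-\mu_i(x)\le(4w_i)^k\,1(|x-e_i|\le w_i),\qquad1\le i\le L. \tag{14}$$

Put $t=x-e_i$. For $j>i$ we have $f_j(x)\le\{\beta_{i+1}(t+2\rho_i)_+\}^k$. This bound vanishes for $t<-w_i$ and is at most $(4w_i)^k$ for $|t|\le w_i$. For $t>w_i$ it is at most $f_i(x)$, because $(\beta_i-\beta_{i+1})t=2^{i-L-1}t\ge4\rho_i$. For the modified $f_1$, use $t\le1/4$, so that the bound is at most $(5t/2)^k\le4t$. This proves (14).

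Let $P_k$ be the joint law of $(U_1,\dots,U_{L+1})$ and the experiment under $\mu$. Let $Q_k$ be the law when the responses of stage $i$ have mean $\mu_i$ instead. By the chain rule for Kullback-Leibler divergence,

$$\mathrm{KL}(Q_k\|P_k)=\frac1{2\sigma^2}\sum_{i=1}^LE_{Q_k}\sum_{x\text{ in stage }i}\{\mu(x)-\mu_i(x)\}^2. \tag{15}$$

Under $Q_k$, the variable $U_i$ is independent of $e_{i-1}$ and the doses of stage $i$. Given these, $e_i$ has density at most $2/\rho_{i-1}$. By (14), each response of stage $i$ contributes to the double sum a conditional expectation of at most

$$\frac{(4w_i)^{2k+1}}{\rho_{i-1}}\le\frac{C\chi^2}N\times\begin{cases}\ell,&i=2\text{ in the unknown-order case},\\1,&\text{otherwise}.\end{cases} \tag{16}$$

Here we used $4w_i=32\chi4^{i-L}r_i\pi_i$ and $Nr_i^{2k+1}=r_{i-1}$. Likewise $U_{L+1}$ is independent of $(e_L,\hat d)$ under $Q_k$, so $Q_k[|\hat d-d_0|\le\chi\rho_L]\le4\chi$. Pinsker's inequality yields

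$$P_k\big[|\hat d-d_0|\le\chi^2r_L\pi_L\big]\le4\chi+\mathrm{KL}(Q_k\|P_k)^{1/2}. \tag{17}$$

*Proposition 1(ii).* There are at most $N$ responses, so (15) and (16) give $\mathrm{KL}\le C\chi^2$. Then (17) proves the claim for small $\chi$.

If $N^{a^L}<32$, then $r_L\le CN^{-1/(2k)}$. In that case use the functions constructed for $L=1$, but with $\rho_1=\chi N^{-1/(2k)}$, and let all responses have mean $\mu_1$ under $Q_k$. By (14), $\mathrm{KL}\le N(4w_1)^{2k}/(2\sigma^2)\le C\chi^2$, and the same argument applies.

*Theorem 1(ii).* Let $J=\{k\in[1,\bar k]:N^{a^L}\ge32\}$. For $k\in J$,

$$w_2/\rho_1=2^{L+4}N^{-a^2}\ell^a\le1/4 .$$

So by (14), a stage 2 dose $x$ contributes to (15) only if

$$\rho_1(k)/4\le e_1-x\le2\rho_1(k).$$

Since $\partial_k\log\rho_1=2a^2\ell$, for given $(e_1,x)$ this confines $k$ to a set of measure at most $C/\ell$.

The law under $Q_k$ of $e_1$ and the stage 2 doses does not depend on $k$, because $\mu_1$ does not. Integrating over $k$ therefore cancels the factor $\ell$ in (16), and $\int_J\mathrm{KL}(Q_k\|P_k)\,dk\le C\chi^2$. By (17) and the Cauchy-Schwarz inequality,

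$$\int_J\inf_{\mu\in\mathcal F(k,1)}P\big[|\hat d-d_0|\le\chi^2r_L\ell^{a^{L-1}}\big]\,dk\le C\chi. \tag{18}$$

This handles those $k\in J$ for which the first term of $\psi_L(k)$ is the larger.

For all other $k$ we have $\psi_L(k)\le C\lambda_N^{1/k}$. Indeed, if $k\notin J$, then $r_L\le CN^{-1/(2k)}$ and $\ell^{a^{L-1}}\le32^{2k+1}$. Theorem 2(ii), proved independently below, shows that these orders contribute $o(1)$ when $\kappa$ is small. Choose $\chi$ with $C\chi\le\alpha/2$ in (18), and then a small $\kappa\le\chi^2$. □

### A.3 Proof of Theorem 2 and Corollary 1

*Part (i).* Let $\eta=\min(\delta/21,1/100)$. Estimate $\tau$ by the mean $\hat\tau$ of $\lceil N/\sqrt{\log\ell}\,\rceil$ responses at dose 0, and subtract $\hat\tau$ from all later responses. By Chebyshev's inequality, $|\hat\tau-\tau|\le\eta\lambda_N$ with probability tending to one.

Let $j_0$ be the least integer with $\eta^{-j_0}\ge\sqrt N$. Start from $u=1$. For $j=j_0,\dots,0$, apply Lemma 3 to the dose $u$ and to all positive doses of the form

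$$u-(2N)^{-1}(1+\eta^3)^n,\qquad n=0,1,2,\dots. \tag{19}$$

There are at most $C_\eta\ell$ doses. Use the level and parameter

$$\lambda^{(j)}=(1+20\eta)\,\eta^{-j}\lambda_N,\qquad\Lambda_j=\eta^{-j}\log(C_\eta\ell).$$

Replace $u$ by the returned dose $u'$. The final value is $\hat d$.

The number of responses is at most

$$(1+o(1))\,N\,\frac{1+27\eta}{(1+20\eta)^2(1-\eta)}+o(N)<N .$$

The probability that some search fails is at most $C_\eta\sum_j\Lambda_j^{-1/2}\to0$. Suppose that none fails and that $|\hat\tau-\tau|\le\eta\lambda_N$. Then (a) keeps $u>d_0$ throughout.

Fix $h>t_N(\mu)$ and put $z=d_0+(1+20\eta)\eta^{-j}h$. On $[z,1]$ we have $\mu-\hat\tau\ge(1-\eta)\lambda^{(j)}$. By (b), $u'$ is at most every available dose in $[z,u]$. If $z<u$, one such dose is at most $z+\eta^3(u-z)+1/(2N)$. If $z\ge u$, then $u'\le z$. In both cases,

$$u'-d_0\le(1+20\eta)\,\eta^{-j}h+\eta^3(u-d_0)+\frac1{2N}. \tag{20}$$

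Iterating gives

$$\hat d-d_0\le\frac{(1+20\eta)h}{1-\eta^2}+\eta^{3j_0}+\frac1{2N(1-\eta^3)}\le(1+21\eta)h+\frac1N .$$

Let $h\downarrow t_N(\mu)$.

*Part (ii).* Take $\tau=0$, $c=1$, $\eta=\delta/3$ and $\lambda=(1-\eta)\lambda_N$. Define

$$f(x)=(x-\tfrac12)_+/\eta,\qquad d_k=\tfrac12-(1-\eta)\lambda^{1/k},\qquad\mu_k(x)=\max\{f(x),(x-d_k)_+^k\}.$$

Then $\mu_k\in\mathcal F(k,1)$ is convex with threshold $d_k$. If $x-1/2\ge\eta\lambda^{1/k}$, then $(x-d_k)^k\le x-d_k\le f(x)$. Otherwise $(x-d_k)_+^k\le\lambda$. Hence $0\le\mu_k-f\le\lambda$.

Let $P_k$ and $Q$ be the laws of the experiment under the means $\mu_k$ and $f+\lambda/2$. These means differ by at most $\lambda/2$. Under $P_k$, the log-likelihood ratio $\log(dP_k/dQ)$ is therefore the sum of a term at most

$$N\lambda^2/(8\sigma^2)=(1-\eta)^2\log\ell$$

and a martingale with variance at most $2\log\ell$. By Chebyshev's inequality it exceeds $(1-\eta)\log\ell$ with probability $O(1/\log\ell)$. So for every event $E$,

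$$P_k(E)\le\ell^{1-\eta}Q(E)+O(1/\log\ell).$$

The event $E_k=\{|\hat d-d_k|\le(1-\delta)\lambda_N^{1/k}\}$ implies

$$\eta\lambda_N^{1/k}\le\tfrac12-\hat d\le2\lambda_N^{1/k}.$$

For a given $\hat d$, this confines $k\in[1,\bar k]$ to a set of measure at most $C/\ell$. Thus $\int_1^{\bar k}P_k(E_k)\,dk\le C\ell^{-\eta}+O(1/\log\ell)\to0$. □

*Corollary 1.* Take $\eta$ as in part (i). Run the procedure of Theorem 1 with budget $\lfloor\eta N\rfloor$, level $\alpha/2$ and $\lceil\log\ell\rceil$ stages. With probability at least $1-\alpha/2$ it returns $u$ with $0<u-d_0\le C(\lambda_N/c)^{1/k}$.

Now compute $\hat\tau$ and perform only the step $j=0$ above, with $\eta^3$ replaced by $1/\log\ell$ in (19). There are $O(\ell\log\ell)$ doses, so we may take $\Lambda\sim\log\ell$. The search has $O(\log\ell)$ stages, and the total budget is below $N$. In (20) the last two terms are now $o(\lambda_N^{1/k})$, which gives the result. □

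### A.4 Proof of Proposition 3

At stage 1, run the design of Section 3.2 twice, and compute the pilots from the first copy. Put $H=h_1(\bar k+1)$ and $p=p(\bar k+1)$. By Lemma 2, $|p-d_0|\le H/2$ with probability at least $1-C/A$.

On this event, let $\bar Y$ be the mean of the second copy over $(p+H,p+2H]\subset[0,1]$. Given the first copy, its expectation lies between $c(H/2)^k$ and $\bar c(5H/2)^k$. Its variance is at most $2/(NH)\le2H^{2\bar k+2}$. So, with conditional probability tending to one,

$$\hat k=\log\bar Y/\log H\quad\text{satisfies}\quad|\hat k-k|\le C_1/\ell,$$

where $C_1$ does not depend on $A$.

Let $k^*$ be the least point of $\mathcal K$ that is at least $\hat k+\{C_1+\log_+(1/c)/c_0\}/\ell$. If any of these quantities is undefined, report $[0,1]$. On the events above, $k^*$ satisfies (11) and is one of at most $2C_1+2$ nonrandom points within $C/\ell$ of $k$. By a union bound, the conclusion of Lemma 2 holds at all of them with probability at least $1-C/A$.

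Run stages $2,\dots,L$ as in the proof of Proposition 1(i), starting from $u_1=1$ and the window $W_2(k^*)$. The budget is at most $C_AN$ for every value of $k^*$. As in (12), the interval $I=[u_L-\tilde h_L,u_L]$ contains $d_0$ outside a further event of probability $C/A$. Its length is $e\,r_L(k^*)\le Cr_L(k)$. Take $A$ large. □

### A.5 Proofs of Lemmas 1, 2 and 3

*Proof of Lemma 1.* By (3), $\theta$ changes by a factor of at most $\sqrt2$ over a distance $h$.

(i) We have $m(x)\le CAh^{-2k-1}\theta(x)^{-2k-2}\Delta(x)$. The intervals $(x-\Delta(x),x]$ attached to the doses are disjoint subsets of $[b'-h,b]$. Summing gives the bound.

(ii) If $v\le d_0$, then $b'\le d_0$ and the largest dose $x\le d_0$ is flagged. This dose is within $h$ of $\min(d_0,b)$. By Chebyshev's inequality it is flagged with probability at most $4\theta(x)/A$.

(iii) Put $\Delta_0=\Delta(d_0)\le h/8$, and consider a dose $x=d_0+t$ with $t\ge2\Delta_0$. By (3),

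$$\Delta(x)\le\Delta_0(1+t/h)^{1/2}\le(\Delta_0t)^{1/2}\le t/\sqrt2 .$$

So (6) gives $\mu(x)\ge t\Delta(x)^{k-1}\ge\Delta(x)^k$. The dose is unflagged with probability at most

$$\frac4{m(x)\mu(x)^2}\le\frac{4\Delta(x)^2}{At^2}\le\frac4A\,\Delta_0^{1/2}\,t^{-3/2}\,\Delta(x).$$

The intervals $(t-\Delta(x),t]$ are disjoint and lie in $(\Delta_0/2,\infty)$. These probabilities therefore sum to at most $4A^{-1}\Delta_0^{1/2}\int_{\Delta_0/2}^\infty t^{-3/2}dt\le12/A$.

Suppose all such doses are flagged. If there are none, then $b<d_0+2\Delta_0$. Otherwise let $d_0+t$ be the smallest, so that $v\le d_0+t$. Since $d_0\in W$, minimality gives $t-(\Delta_0t)^{1/2}<2\Delta_0$. Hence $t<4\Delta_0=h\theta(d_0)/2$. □

*Proof of Lemma 2.* Here $h/5\le\Delta\le h/4$ and $Nh^{2k+1}\ge1$. So each block mean has variance at most $2/(AN\Delta)\le C\Delta^{2k}/A$.

A block with left endpoint $d_0+t$, $t\ge\Delta$, has expected mean at least $t\Delta^{k-1}$. Its mean is at most $\Delta^k/2$ with probability at most $CA^{-1}(\Delta/t)^2$. Summing over blocks, $p(k)<d_0+2\Delta$ with probability at least $1-C/A$.

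If some block lies in $[0,d_0]$, the last such block has mean at most $\Delta^k/2$ with probability at least $1-C/A$, and then $p(k)>d_0-\Delta$. If there is no such block, this inequality is automatic. □

*Proof of Lemma 3.* Put

$$m=\lceil2\eta\sigma^2/\lambda^2\rceil,\qquad g=\eta/4-5\eta^2,\qquad T=\lceil(1+\eta)\Lambda/g\rceil,\qquad R=\lceil\Lambda^{1/4}\rceil .$$

A *query* at $z_j$ takes $m$ responses, with mean $\bar Y$, and forms $Z=\eta(\bar Y/\lambda-1/2)$. Thus $\mathrm{Var}\,Z\le\eta/2$. Truncate $Z$ to $[-1/\eta,1/\eta]$ and round it towards zero to a multiple of $\eta^2$. Call the result $Z'$, and put $\xi=\tanh Z'$.

Since $|Z'|\le|Z|$ and $|Z'-Z|\le\eta Z^2+\eta^2$,

$$\log(1+\xi)=Z'-\log\cosh Z'\ge Z-(\tfrac12+\eta)Z^2-\eta^2 .$$

If $\nu_j=(1-3\eta)\lambda$, then $EZ=\eta/2-3\eta^2$ and $EZ^2\le\eta/2+\eta^2/4$, so the right side has expectation at least $g$. As $\xi$ is odd and nondecreasing in $Z$, it follows that

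$$E\log(1+\xi)\ge g\ \text{ if }\nu_j\ge(1-3\eta)\lambda,\qquad E\log(1-\xi)\ge g\ \text{ if }\nu_j\le3\eta\lambda. \tag{21}$$

The search keeps a probability density on $(0,M]$, initially uniform. At each step $t=1,\dots,T$ it finds the median $y$ and queries the dose with index $j_t=\lceil y\rceil$. It multiplies the density by $1+\xi$ to the left of $y$ and by $1-\xi$ to the right. The total mass remains one.

It then draws $R$ of the $T$ steps independently and uniformly. At each of the corresponding doses it takes $\lceil\eta\sigma^2\lambda^{-2}\Lambda/R\rceil$ new responses. It returns the smallest of these doses whose new mean exceeds $2\eta\lambda$, or $z_M$ if there is none. The bound on the responses follows from $(1+\eta)/(1-20\eta)+3\eta/8\le1+27\eta$.

By Chebyshev's inequality, all $R$ new means are within $\eta\lambda$ of their expectations, except with probability $R^2/(\eta^3\Lambda)\le C_\eta\Lambda^{-1/2}$. This gives (a).

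For (b), let $j^*$ be the least index with $\min_{j\ge j^*}\nu_j\ge(1-\eta)\lambda$, if there is one. Call step $t$ *useful* if $j_t\le j^*$ and $\nu_{j_t}>3\eta\lambda$. On the event just described, (b) holds once a useful step is drawn.

Follow the mass of $(j^*-1,j^*]$. It starts at $1/M$ and never exceeds 1. Each step multiplies it by a factor in $[e^{-2/\eta},2]$. A step that is not useful is of one of two kinds:

- $j_t>j^*$, and the factor is $1+\xi$;
- $j_t<j^*$ and $\nu_{j_t}\le3\eta\lambda$, and the factor is $1-\xi$.

In both cases the logarithm of the factor has conditional mean at least $g$, by (21). Let $U$ count the useful steps. By Azuma's inequality, with probability at least $1-e^{-\Lambda/C_\eta}$,

$$\Lambda\ge\log M\ge g(T-U)-2U/\eta-\eta\Lambda/2 .$$

Since $gT\ge(1+\eta)\Lambda$, this gives $U\ge T/C_\eta$. The $R$ draws then miss every useful step with probability at most $e^{-R/C_\eta}$. This proves (b).

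For the last assertion, note that $\xi$ takes at most $V=V(\eta)$ values. The next $n$ queries thus form a decision tree with at most $V^n$ nodes. We can sample independently at all of these nodes in one stage and then follow the realized path, which leaves the law of the search unchanged. Take $n=\lceil T/(s-1)\rceil\le C_\eta A$, and use stage $s$ for the $R$ final means. □
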